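\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coroll}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\hp}{\mathsf{H}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\xb}{\overline{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RE}{(\mathcal{RE})}
\newcommand{\REu}{(\mathcal{RE}^u)}
\newcommand{\REy}{(\mathcal{RE}^y)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title{A Least-Squares Proof of the Optimal Regulator Equations
for Linear Systems with Quasi-Periodic References}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bernhard and Adamy gave two sets of regulator equations. One selects the
exactly tracking stationary solution of least input power, the other the
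stationary solution of least error power. This paper gives a short,
self-contained proof of their three main theorems in their setting: a
stabilizable linear time-invariant plant and a diagonalizable exosystem with
imaginary spectrum. Each initial state of the exosystem defines a
semidefinite inner product on matrices, and the regulator operator has the
same adjoint for all of them. Hence, a single orthogonal projection is
optimal for every initial state, and both sets of equations are its normal
equations. The proof also shows that the second set is always solvable and is
necessary for optimality. If the plant has no unobservable eigenvalue in
common with the exosystem, the two limit statements for linear quadratic
tracking follow from one estimate.
\end{abstract}

\section{Introduction}

A linear plant may be able to follow a reference in many ways, or in none.
The first situation is typical of over-actuated plants and calls for the
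cheapest input. The second is typical of under-actuated plants and calls for
the smallest error. Bernhard and Adamy \cite{BA} showed that, for constant and
quasi-periodic signals, both choices can be made by solving linear matrix
equations that extend the regulator equations of Francis \cite{Francis}.

The main point of their results is that one pair of matrices is optimal for
\emph{every} initial state of the exosystem. In this paper, we trace this
property to one adjoint identity. Existence, optimality and uniqueness then
follow for all problems of \cite{BA} at once.

\subsection{Problem Formulation and Main Contribution}

The plant and the exosystem are
\begin{subequations}\label{eq_sys}
\begin{align}
\dot x&=Ax+Bu+E_d\xb, & y&=Cx+D_d\xb,\\
\dot{\xb}&=\Ab\xb,\quad \xb(0)=\xi, & \overline y&=\overline C\xb,
\end{align}
\end{subequations}
with real matrices and $x\in\mathbb R^n$, $u\in\mathbb R^m$,
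$y\in\mathbb R^p$, $\xb\in\mathbb R^{\overline n}$. Put
$F:=\overline C-D_d$. The classical regulator equations $\RE$ are
\begin{subequations}\label{eq_re}
\begin{align}
\Pi\Ab&=A\Pi+B\Gamma+E_d,\label{eq_re1}\\
C\Pi&=F.\label{eq_re2}
\end{align}
\end{subequations}
A real pair $(\Pi,\Gamma)$ is \emph{admissible} if it satisfies
\eqref{eq_re1}. It generates the \emph{stationary solution}
$(x_s,u_s)=(\Pi\xb,\Gamma\xb)$, whose tracking error is
$e_s=(C\Pi-F)\xb$. For symmetric weights $Q\succ0$ and $R\succ0$, the input
power and the error power are
\begin{align*}
P^u&=\lim_{T\to\infty}\frac1{2T}\int_0^T u_s^\tp Ru_s\,dt,\\
P^y&=\lim_{T\to\infty}\frac1{2T}\int_0^T e_s^\tp Qe_s\,dt .
\end{align*}
There are two optimal output regulation problems (OORP) and one linear
quadratic tracking problem (LQTP). Each asks for one admissible pair that has
the following property for every $\xi$.

\emph{OORP 1:} It gives $e_s\equiv0$, and it minimizes $P^u$ among the
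admissible pairs that give $e_s\equiv0$ for this $\xi$.

\emph{OORP 2:} It minimizes $P^y$ among all admissible pairs.

\emph{LQTP:} It minimizes $\rho P^y+\epsilon P^u$ among all admissible pairs,
where $\rho,\epsilon>0$ are given.

Our \textbf{main contribution} is a simpler proof of Theorems 1--3 of
\cite{BA}, together with the solvability results stated there as Lemmas 2, 3
and Corollary 1. We keep the standing assumptions of \cite{BA}: $(A,B)$ is
stabilizable, and $\Ab$ is diagonalizable with imaginary spectrum. The only
tools are orthogonal projection in finite dimensions and the spectral theorem
for symmetric matrices.

Under these assumptions, the proof gives more than is stated in \cite{BA}.
The equations for OORP 2 are solvable without any further rank condition, and
every solution of OORP 2 arises from them. Moreover, if no eigenvalue of $\Ab$
is an unobservable eigenvalue of $(C,A)$, the solution of the LQTP converges
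at the rate $\epsilon/\rho$, whether or not the plant is resonant.

\subsection{State of the Art}

The only proof of the three theorems that we know is the one in \cite{BA}. It
finds candidates by the calculus of variations. Solvability is shown by two
separate analyses of the nullspaces of Hamiltonian system matrices. Uniqueness
is shown by two three-part case studies, which rest on a lemma about
observability Gramians. The limit theorem combines a perturbation bound with
results on the LQTP from earlier papers. Lemma~\ref{lem_main} below, with the
rank test that precedes it, replaces all these steps except the limit itself,
which we read off from a scalar formula.

With respect to OORP 1, Krener \cite{Krener} proposed to select a solution of
$\RE$ by parametric optimization. Bernhard, Khodaverdian and Adamy \cite{BKA}
connected such a problem, without the constraint \eqref{eq_re2}, to linear
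quadratic tracking. This is the closest precedent for the equivalence in
Lemma~\ref{lem_main}a). With respect to OORP 2, existence of a solution is
treated in \cite[Ch.~17]{Saberi}, and under-actuated plants with periodic
references are studied in \cite{Corona}. Regulators that are optimal for all
amplitudes and phases of a harmonic signal appear, in discrete time, in the
work of Lindquist and Yakubovich \cite{LY}.

Our ingredients are classical. The derivation of multipliers from the range of
an adjoint can be found in \cite{Luenberger}. The identity \eqref{eq_adj} is
an averaged form of the integration by parts used in \cite{BA}.
Lemma~\ref{lem_rank} is essentially a special case of Hautus' rank test, see
\cite[Thm.~9.6]{TSH} and \cite[Thm.~7]{SAS}. The simultaneous diagonalization
in Theorem~\ref{thm_lqt} follows the analysis of weighted least squares by
Eld\'en \cite{Elden} and Van Loan \cite{VanLoan}. None of these results is
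assumed, since what we need is proved below.

\subsection{Outline}

Section~\ref{sec_prelim} fixes the assumptions and solves a general
least-squares problem. Section~\ref{sec_main} specializes it to OORP 1, OORP 2
and the LQTP. Section~\ref{sec_disc} comments on extensions. The short proof
of the rank test is in the appendix.

\section{Preliminaries}\label{sec_prelim}

\subsection{Mathematical Notations}

We write $X^\tp$, $X^\hp$, $\sigma(X)$ and $\|X\|_F$ for the transpose, the
conjugate transpose, the spectrum and the Frobenius norm. The symmetric square
root of $Q\succeq0$ is $Q^{1/2}$. Unknown matrices are real and have
$\overline n$ columns. We identify a pair $(\Pi,\Gamma)$ with the stacked
matrix $Z$, and $\mathcal R(s)$ is the Rosenbrock matrix:
\[
Z=\bmat{\Pi\\ \Gamma},\qquad
\mathcal R(s)=\bmat{sI-A&-B\\ C&0}.
\]

\subsection{Definitions and Basic Assumptions}

\begin{defn}[Uniqueness]\label{def_unique}
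A solution $Z$ of one of our problems is \emph{unique} if, for every $\xi$,
each competitor $Z'$ of the same power satisfies $Z'\xb\equiv Z\xb$.
\end{defn}

This is the notion of \cite[Def.~2]{BA}, required for all initial states as in
the proofs there. Setting $t=0$ shows that a unique solution is also the only
matrix that solves the problem.

The assumptions are numbered as in \cite{BA}.

\begin{assumption}\label{as_stab}
$(A,B)$ is stabilizable.
\end{assumption}
\begin{assumption}\label{as_exo}
$\Ab$ is diagonalizable over $\mathbb C$, and all its eigenvalues lie on the
imaginary axis.
\end{assumption}
\begin{assumption}\label{as_row}
$\operatorname{rank}\mathcal R(\lambda)=n+p$ for all $\lambda\in\sigma(\Ab)$.
\end{assumption}
\begin{assumption}\label{as_col}
$\operatorname{rank}\mathcal R(\lambda)=n+m$ for all $\lambda\in\sigma(\Ab)$.
\end{assumption}
\begin{assumption}\label{as_det}
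$(C,A)$ is detectable.
\end{assumption}

Asmp.~\ref{as_exo} is in force throughout. The others are used only where they
are named. We also need the condition
\begin{equation}\label{eq_obs}
\operatorname{rank}\bmat{\lambda I-A\\ C}=n
\quad\text{for all }\lambda\in\sigma(\Ab).
\end{equation}
It follows from Asmp.~\ref{as_det}, since a detectable pair has no
unobservable eigenvalue on the imaginary axis.

\subsection{A Unifying Least-Squares Approach}

Decompose $\xi=\sum_\lambda\xi_\lambda$ with
$\Ab\xi_\lambda=\lambda\xi_\lambda$, where $\lambda$ runs over the distinct
eigenvalues of $\Ab$. Then $\xb(t)=\sum_\lambda e^{\lambda t}\xi_\lambda$. For
imaginary $\lambda\ne\mu$, the function $e^{(\mu-\lambda)t}$ has mean zero.
Hence, for real matrices $X,Y$ of equal size,
\begin{equation}\label{eq_ip}
\begin{split}
\ip XY_\xi&:=\lim_{T\to\infty}\frac1T\int_0^T(X\xb)^\tp Y\xb\,dt\\
&\phantom{:}=\sum_\lambda(X\xi_\lambda)^\hp Y\xi_\lambda .
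\end{split}
\end{equation}
This is a real, symmetric, positive semidefinite form. Its seminorm satisfies
\begin{equation}\label{eq_null}
\|X\|_\xi=0\iff X\xi_\lambda=0\ \ \forall\lambda\iff X\xb\equiv0 .
\end{equation}
Let $\ip XY$, without a subscript, be the sum of $\ip XY_\xi$ over the
$\overline n$ standard unit vectors $\xi$, and let $\|X\|^2=\ip XX$. This sum
is an inner product: if $\|X\|=0$, then \eqref{eq_null} at $t=0$ shows that
every column of $X$ vanishes.

To a real, possibly rectangular pencil $L(s)=sL_1+L_0$ we attach the operators
\[
\cL Z:=L_1Z\Ab+L_0Z,\qquad
\cL^*\Lambda:=-L_1^\tp\Lambda\Ab+L_0^\tp\Lambda .
\]
We have $(\cL Z)\xi_\lambda=L(\lambda)Z\xi_\lambda$. Since $\lambda$ is
imaginary, we also have
$(\cL^*\Lambda)\xi_\lambda=L(\lambda)^\hp\Lambda\xi_\lambda$. Thus,
\eqref{eq_ip} gives the \textbf{key identity}
\begin{equation}\label{eq_adj}
\ip{\cL Z}{\Lambda}_\xi=\ip{Z}{\cL^*\Lambda}_\xi
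\quad\text{for every }\xi .
\end{equation}
The forms depend on $\xi$, but the adjoint does not. By summation, $\cL^*$ is
also the adjoint of $\cL$ for the inner product $\ip\cdot\cdot$. In the same
way, multiplication by a constant matrix $M$ has the adjoint $M^\tp$ for all
these forms.

\begin{lemma}[Rank test]\label{lem_rank}
Let Asmp.~\ref{as_exo} hold.
\begin{itemize}
\item[a)] If $L(\lambda)$ has full column rank for all
$\lambda\in\sigma(\Ab)$, then, for every $\xi$, $\|\cL Z\|_\xi=0$ implies
$Z\xb\equiv0$, and $\cL$ is injective. Otherwise, $\cL$ is not injective.
\item[b)] $\cL$ is surjective, or equivalently $\cL^*$ is injective, if and
only if $L(\lambda)$ has full row rank for all $\lambda\in\sigma(\Ab)$.
\end{itemize}
\end{lemma}

The proof is given in the appendix. We now state the general problem. Fix a
pencil $L(s)$, real matrices $G,M,N$ of compatible sizes and, for every $\xi$,
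a set $\cF_\xi$ of competitors such that
\begin{equation}\label{eq_feas}
\cL Z=G\ \Longrightarrow\ Z\in\cF_\xi\ \Longrightarrow\ \|\cL Z-G\|_\xi=0 .
\end{equation}
Call $Z$ \emph{optimal} if, for every $\xi$, it belongs to $\cF_\xi$ and
minimizes $\|MZ-N\|_\xi$ on $\cF_\xi$. Uniqueness is meant as in
Definition~\ref{def_unique}.

\begin{lemma}[Projection]\label{lem_main}
Let Asmp.~\ref{as_exo} hold.
\begin{itemize}
\item[a)] The following statements are equivalent:
\begin{itemize}
\item[(i)] $Z$ is optimal;
\item[(ii)] $Z$ minimizes $\|MZ-N\|$ subject to $\cL Z=G$;
\item[(iii)] for some $\Lambda$, the \emph{normal equations} hold:
\begin{equation}\label{eq_ne}
\cL Z=G,\qquad M^\tp(MZ-N)=\cL^*\Lambda .
\end{equation}
\end{itemize}
\item[b)] An optimal $Z$ exists if and only if $\cL Z=G$ is solvable.
\item[c)] An optimal $Z$ is unique if
\begin{equation}\label{eq_stack}
\bmat{L(\lambda)\\ M}\text{ has full column rank for all }
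\lambda\in\sigma(\Ab).
\end{equation}
Otherwise, a second optimal matrix exists, so $Z$ is not unique.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(i)$\Rightarrow$(ii). By \eqref{eq_feas}, $\|\cL Z-G\|_\xi=0$ for all $\xi$,
so $\cL Z=G$. Every solution $Z'$ of $\cL Z'=G$ belongs to every $\cF_\xi$.
Now sum the inequalities $\|MZ-N\|_\xi^2\le\|MZ'-N\|_\xi^2$ over the unit
vectors.

(ii)$\Rightarrow$(iii). At a minimizer, $\ip{MZ-N}{M\Delta}=0$ for all
$\Delta\in\ker\cL$. Hence, $M^\tp(MZ-N)$ lies in
$(\ker\cL)^\perp=\operatorname{im}\cL^*$.

(iii)$\Rightarrow$(i). Fix $\xi$. By \eqref{eq_feas}, $Z\in\cF_\xi$, and every
competitor $Z+\Delta\in\cF_\xi$ has $\|\cL\Delta\|_\xi=0$. By \eqref{eq_adj},
\[
\ip{MZ-N}{M\Delta}_\xi=\ip{\cL^*\Lambda}{\Delta}_\xi
=\ip{\Lambda}{\cL\Delta}_\xi=0 .
\]
Therefore,
\begin{equation}\label{eq_pyth}
\|M(Z+\Delta)-N\|_\xi^2=\|MZ-N\|_\xi^2+\|M\Delta\|_\xi^2 ,
\end{equation}
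and $Z$ is optimal.

b) If $\cL Z=G$ is solvable, the affine subspace $\{MZ:\cL Z=G\}$ is nonempty
and contains a point nearest to $N$. This gives (ii). The converse is part of
(ii).

c) By \eqref{eq_pyth}, a competitor $Z+\Delta$ of the same power has
$\|\cL\Delta\|_\xi=\|M\Delta\|_\xi=0$. Apply Lemma~\ref{lem_rank}a) to the
stacked pencil in \eqref{eq_stack}. If \eqref{eq_stack} holds, we get
$\Delta\xb\equiv0$. If it fails, we get a $\Delta\ne0$ with $\cL\Delta=0$ and
$M\Delta=0$, and then $Z+\Delta$ satisfies \eqref{eq_ne} as well.
\end{IEEEproof}

\section{Optimal Output Regulation by Projection}\label{sec_main}

It remains to choose $L$, $G$, $M$, $N$ and to write out \eqref{eq_ne}.

\subsection{If Exact Tracking Is Required}

The equations $\REu$ of \cite{BA}, in the unknowns
$(\Pi,\Pi_\phi,\Gamma_\phi)$, are
\begin{subequations}\label{eq_reu}
\begin{align}
\Pi_\phi\Ab&=-A^\tp\Pi_\phi+C^\tp\Gamma_\phi,\label{eq_reu1}\\
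\Pi\Ab&=A\Pi-BR^{-1}B^\tp\Pi_\phi+E_d,\\
C\Pi&=F .
\end{align}
\end{subequations}
The \textbf{first theorem} contains \cite[Thm.~1 and Lemma~2]{BA}.

\begin{theorem}\label{thm_u}
Let Asmp.~\ref{as_exo} hold. Then OORP 1 is solvable if and only if $\REu$ is
solvable, and this holds if and only if $\RE$ is solvable. The solutions of
OORP 1 are exactly the pairs $(\Pi,-R^{-1}B^\tp\Pi_\phi)$ obtained from
solutions of $\REu$. A solution is unique if and only if \eqref{eq_obs} holds.
\end{theorem}

\begin{IEEEproof}
Choose
\[
L(s)=\mathcal R(s),\quad G=\bmat{E_d\\ F},\quad
M=\bmat{0&R^{1/2}},\quad N=0 .
\]
Then $\cL Z=G$ is $\RE$, and $\|MZ\|_\xi^2=2P^u$. Let $\cF_\xi$ be the set of
admissible pairs with $e_s\equiv0$ for this $\xi$. It satisfies
\eqref{eq_feas}, so the optimal matrices are the solutions of OORP 1. If
$\Lambda$ has the blocks $\Pi_\phi$ and $\Gamma_\phi$, the second normal
equation reads
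\[
\bmat{0\\ R\Gamma}
=\bmat{-\Pi_\phi\Ab-A^\tp\Pi_\phi+C^\tp\Gamma_\phi\\ -B^\tp\Pi_\phi}.
\]
This is \eqref{eq_reu1} together with $\Gamma=-R^{-1}B^\tp\Pi_\phi$. Hence,
\eqref{eq_ne} is $\REu$ with this formula for $\Gamma$. A null vector $(x,u)$
of the matrix in \eqref{eq_stack} is characterized by $u=0$,
$(\lambda I-A)x=0$ and $Cx=0$. So \eqref{eq_stack} is equivalent to
\eqref{eq_obs}, and Lemma~\ref{lem_main} gives all claims.
\end{IEEEproof}

\begin{coroll}\label{cor_u}
Let Asmp.~\ref{as_exo} hold. Then $\REu$ is solvable for all
$E_d,D_d,\overline C$ if and only if Asmp.~\ref{as_row} holds. In this case,
the triple $(\Pi,\Pi_\phi,\Gamma_\phi)$ is unique if and only if
\eqref{eq_obs} holds.
\end{coroll}

\begin{IEEEproof}
By Theorem~\ref{thm_u}, solvability for all data means that $\cL$ is
surjective. By Lemma~\ref{lem_rank}b), this is Asmp.~\ref{as_row}. Then
$\cL^*$ is injective, so $Z$ determines $\Lambda$ in \eqref{eq_ne}, and
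Lemma~\ref{lem_main}c) applies.
\end{IEEEproof}

\subsection{If a Tracking Error Is Accepted}

The equations $\REy$ of \cite{BA}, in the unknowns $(\Pi,\Pi_\phi,\Gamma)$,
are
\begin{subequations}\label{eq_rey}
\begin{align}
\Pi\Ab&=A\Pi+B\Gamma+E_d,\\
\Pi_\phi\Ab&=-A^\tp\Pi_\phi-C^\tp Q(C\Pi-F),\\
0&=B^\tp\Pi_\phi .
\end{align}
\end{subequations}
We set up OORP 2 and the LQTP together. Let $\cF_\xi$ be the set of all
admissible pairs, and choose
\begin{equation}\label{eq_data}
\begin{gathered}
L(s)=\bmat{sI-A&-B},\qquad G=E_d,\\
M=\bmat{\sqrt\rho\,Q^{1/2}C&0\\ 0&\sqrt\epsilon\,R^{1/2}},\quad
N=\bmat{\sqrt\rho\,Q^{1/2}F\\ 0}.
\end{gathered}
\end{equation}
Then $\cL Z=G$ is \eqref{eq_re1}, so \eqref{eq_feas} holds, and
$\|MZ-N\|_\xi^2=2(\rho P^y+\epsilon P^u)$. With $\Lambda=\Pi_\phi$, the second
normal equation reads
\begin{equation}\label{eq_ney}
\bmat{\rho\,C^\tp Q(C\Pi-F)\\ \epsilon R\Gamma}
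=\bmat{-\Pi_\phi\Ab-A^\tp\Pi_\phi\\ -B^\tp\Pi_\phi}.
\end{equation}
Under Asmp.~\ref{as_stab}, $L(\lambda)$ has full row rank for imaginary
$\lambda$, since a nonzero left null vector would make $\lambda$ an eigenvalue
of $A-BK$ for every $K$. By Lemma~\ref{lem_rank}b), admissible pairs then
exist and $\cL^*$ is injective.

The \textbf{second theorem} contains \cite[Thm.~2 and Lemma~3]{BA}.

\begin{theorem}\label{thm_y}
Let Asmp.~\ref{as_stab} and \ref{as_exo} hold. Then $\REy$ is solvable for all
$E_d,D_d,\overline C$. The solutions of OORP 2 are exactly the pairs
$(\Pi,\Gamma)$ obtained from solutions of $\REy$. A solution of OORP 2 is
unique if and only if Asmp.~\ref{as_col} holds, and the same is true of the
triple $(\Pi,\Pi_\phi,\Gamma)$.
\end{theorem}

\begin{IEEEproof}
Take $\rho=1$ and $\epsilon=0$ in \eqref{eq_data}. By \eqref{eq_ney}, the
normal equations are $\REy$. The matrix in \eqref{eq_stack} has the same
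nullspace as $\mathcal R(\lambda)$, so \eqref{eq_stack} is equivalent to
Asmp.~\ref{as_col}. Now apply Lemma~\ref{lem_main}. Since $\cL^*$ is
injective, $(\Pi,\Gamma)$ determines $\Pi_\phi$.
\end{IEEEproof}

\subsection{Relation to Linear Quadratic Tracking}

Asmp.~\ref{as_det} implies \eqref{eq_obs}. Therefore, the \textbf{third
theorem} contains \cite[Thm.~3]{BA}.

\begin{theorem}\label{thm_lqt}
Let Asmp.~\ref{as_stab}, Asmp.~\ref{as_exo} and \eqref{eq_obs} hold. For all
$\epsilon,\rho>0$, the LQTP has a unique solution $Z(\epsilon,\rho)$. There
are a solution $Z^\circ$ of OORP 2 and a constant $c$, both independent of
$\epsilon$ and $\rho$, such that
\begin{equation}\label{eq_rate}
\|Z(\epsilon,\rho)-Z^\circ\|_F\le c\,\epsilon/\rho .
\end{equation}
\begin{itemize}
\item[a)] If $\RE$ is solvable, in particular under Asmp.~\ref{as_row}, then
$Z^\circ$ is the unique solution $Z^u$ of OORP 1. Hence,
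$\|Z(1,\rho)-Z^u\|_F=\mathcal O(1/\rho)$ as $\rho\to\infty$.
\item[b)] Under Asmp.~\ref{as_col}, $Z^\circ$ is the unique solution $Z^y$ of
OORP 2. Hence, $\|Z(\epsilon,1)-Z^y\|_F=\mathcal O(\epsilon)$ as
$\epsilon\to0$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
For the data \eqref{eq_data} with $\epsilon,\rho>0$, condition
\eqref{eq_stack} is again \eqref{eq_obs}. By Lemma~\ref{lem_main}, the LQTP
has a unique solution. It is the minimizer of $\rho f+\epsilon g$ on the
affine space of admissible pairs, where
\[
f(Z)=\|Q^{1/2}(C\Pi-F)\|^2,\qquad g(Z)=\|R^{1/2}\Gamma\|^2 .
\]
The quadratic parts of $f$ and $g$ are positive semidefinite forms on
$\ker\cL$. Their sum is positive definite by Lemma~\ref{lem_rank}a), applied
to the pencil in \eqref{eq_stack}. Take a basis of $\ker\cL$ that is
orthonormal for this sum and diagonalizes the quadratic part of $f$. In the
resulting affine coordinates $z_i$, completing squares gives
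\[
f=f_0+\sum_i a_i(z_i-\alpha_i)^2,\quad
g=g_0+\sum_i b_i(z_i-\beta_i)^2,
\]
with $a_i,b_i\ge0$ and $a_i+b_i=1$. No linear term is left over, because $f$
and $g$ are bounded below. If $a_i=0$ or $b_i=0$, one of $\alpha_i,\beta_i$ is
arbitrary, and we choose it so that $\alpha_i=\beta_i$.

Let $Z^\circ$ be the point $z=\alpha$. The coordinates of $Z(\epsilon,\rho)$
satisfy
\[
z_i-\alpha_i=\frac{\epsilon b_i}{\rho a_i+\epsilon b_i}\,(\beta_i-\alpha_i).
\]
This vanishes if $a_i=0$. Otherwise, its modulus is at most
$(\epsilon/\rho)\,|\beta_i-\alpha_i|/a_i$. The coordinates do not depend on
$\epsilon$ or $\rho$, so \eqref{eq_rate} follows.

The point $Z^\circ$ minimizes $f$. By Lemma~\ref{lem_main}a), it solves
OORP 2, and Theorem~\ref{thm_y} gives b). The minimizers of $f$ are the points
with $z_i=\alpha_i$ whenever $a_i>0$. Among them, $Z^\circ$ minimizes $g$,
since $\alpha_i=\beta_i$ for the remaining indices. If $\RE$ is solvable, the
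minimizers of $f$ are its zeros, that is, the solutions of $\RE$. Then
$Z^\circ$ satisfies statement (ii) of Lemma~\ref{lem_main} for the data of
Theorem~\ref{thm_u}. So it solves OORP 1, uniquely by \eqref{eq_obs}. Finally,
Asmp.~\ref{as_row} makes $\RE$ solvable by Lemma~\ref{lem_rank}b). This proves
a).
\end{IEEEproof}

\section{Discussion}\label{sec_disc}

\subsection{Feedthrough and State Penalty}

The variants in \cite[Sec.~IV-A]{BA} change only the data of
Lemma~\ref{lem_main}. Let the output contain a term $Du$, and put $D$ in the
lower right block of $\mathcal R(s)$. For OORP 1 with an additional state
weight $Q_x\succeq0$, take $M=\operatorname{diag}(Q_x^{1/2},R^{1/2})$. The
second normal equation becomes
\begin{align*}
\Pi_\phi\Ab&=-Q_x\Pi-A^\tp\Pi_\phi+C^\tp\Gamma_\phi,\\
R\Gamma&=-B^\tp\Pi_\phi+D^\tp\Gamma_\phi,
\end{align*}
and the uniqueness condition is \eqref{eq_obs} with the rows $Q_x^{1/2}$
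appended. For OORP 2, take $M=Q^{1/2}\bmat{C&D}$ and $N=Q^{1/2}F$.

\subsection{If the Exosystem Matrix Is Skew-Symmetric}

In this case, $e^{\Ab t}$ is orthogonal and $\|\cdot\|$ is the Frobenius norm.
Lemma~\ref{lem_main}a) then says that a pair solves OORP 1 if and only if it
minimizes $\operatorname{tr}(\Gamma^\tp R\Gamma)$ subject to $\RE$. Thus, for
skew-symmetric $\Ab$, this parametric selection rule is optimal for every
initial state. Compare the discussion of \cite{Krener} in
\cite[Sec.~I-B]{BA}.

\subsection{Classes of Competitors}

The proof of \cite[Thm.~1]{BA} compares the candidate with the solutions of
$\RE$. We compare it with all admissible pairs that track exactly for the
given $\xi$. Both classes satisfy \eqref{eq_feas}, so Theorem~\ref{thm_u}
holds for either. As in the three theorems of \cite{BA}, all competitors are
stationary. The comments on overtaking optimality in \cite[Sec.~IV-C]{BA} are
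not part of those theorems, and we do not treat them.

\section{Conclusion}

For a stabilizable plant and a diagonalizable exosystem with imaginary
spectrum, $\REu$ and $\REy$ are the normal equations of finite-dimensional
least-squares problems. Their solutions are optimal among stationary solutions
for every initial state because the adjoint in \eqref{eq_adj} does not depend
on that state. Under \eqref{eq_obs}, the limits of expensive errors and of
cheap inputs are the same limit $\epsilon/\rho\to0$.

\appendix[Proof of Lemma~\ref{lem_rank}]

a) Assume full column rank. By \eqref{eq_null}, $\|\cL Z\|_\xi=0$ gives
$L(\lambda)Z\xi_\lambda=0$ for all $\lambda$. Hence, $Z\xi_\lambda=0$ for all
$\lambda$, and $Z\xb\equiv0$. If $\cL Z=0$, this holds for every $\xi$, so
$Z=0$.

Now let $L(\lambda)v=0$ for some $\lambda\in\sigma(\Ab)$ and $v\neq0$. Choose
a row vector $\ell\ne0$ with $\ell\Ab=\lambda\ell$. The complex matrix
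$X=v\ell\neq0$ satisfies $L_1X\Ab+L_0X=L(\lambda)v\ell=0$. Its real and
imaginary parts lie in $\ker\cL$, and at least one of them is nonzero.

b) Since $(\operatorname{im}\cL)^\perp=\ker\cL^*$, the operator $\cL$ is
surjective if and only if $\cL^*$ is injective. Now $\cL^*$ is the operator of
the pencil $L(-s)^\tp$, whose value at $\lambda\in\sigma(\Ab)$ is
$L(\lambda)^\hp$. Apply a) to this pencil. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{BA}
S.~Bernhard and J.~Adamy, ``Optimal output regulation for square,
over-actuated and under-actuated linear systems,'' arXiv:1810.12231, 2018.

\bibitem{BKA}
S.~Bernhard, S.~Khodaverdian, and J.~Adamy, ``Optimal stationary
synchronization of heterogeneous linear multi-agent systems,''
arXiv:1709.08999, 2017.

\bibitem{Corona}
D.~Corona and A.~Cristofaro, ``Optimal closed-loop tracking controllers for
weakly dual redundant systems with periodic references,'' in \emph{Proc. IEEE
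Conf. Decision and Control}, 2018.

\bibitem{Elden}
L.~Eld\'en, ``A weighted pseudoinverse, generalized singular values, and
constrained least squares problems,'' \emph{BIT}, vol.~22, 1982.

\bibitem{Francis}
B.~A. Francis, ``The linear multivariable regulator problem,'' \emph{SIAM J.
Control Optim.}, vol.~15, no.~3, 1977.

\bibitem{Krener}
A.~J. Krener, ``The construction of optimal linear and nonlinear regulators,''
in \emph{Systems, Models and Feedback: Theory and Applications}.
Birkh\"auser, 1992.

\bibitem{LY}
A.~Lindquist and V.~A. Yakubovich, ``Universal regulators for optimal tracking
in discrete-time systems affected by harmonic disturbances,'' \emph{IEEE
Trans. Autom. Control}, vol.~44, no.~9, 1999.

\bibitem{Luenberger}
D.~G. Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{Saberi}
A.~Saberi, A.~A. Stoorvogel, and P.~Sannuti, \emph{Control of Linear Systems
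with Regulation and Input Constraints}. Springer, 2000.

\bibitem{SAS}
J.~W. Simpson-Porco, D.~Astolfi, and G.~Scarciotti, ``Steady-state cascade
operators and their role in linear control, estimation, and model reduction
problems,'' arXiv:2408.07568, 2024.

\bibitem{TSH}
H.~L. Trentelman, A.~A. Stoorvogel, and M.~Hautus, \emph{Control Theory for
Linear Systems}. Springer, 2001.

\bibitem{VanLoan}
C.~Van Loan, ``On the method of weighting for equality-constrained
least-squares problems,'' \emph{SIAM J. Numer. Anal.}, vol.~22, no.~5, 1985.

\end{thebibliography}

\end{document}
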